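\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithmic,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\A{{\mathbf{A}}} \def\B{{\mathbf{B}}} \def\D{{\mathbf{D}}} \def\bE{{\mathbf{E}}}
\def\F{{\mathbf{F}}} \def\G{{\mathbf{G}}} \def\bH{{\mathbf{H}}} \def\I{{\mathbf{I}}}
\def\J{{\mathbf{J}}} \def\K{{\mathbf{K}}} \def\bL{{\mathbf{L}}} \def\M{{\mathbf{M}}}
\def\N{{\mathbf{N}}} \def\bP{{\mathbf{P}}} \def\Q{{\mathbf{Q}}} \def\bR{{\mathbf{R}}}
\def\U{{\mathbf{U}}} \def\W{{\mathbf{W}}} \def\X{{\mathbf{X}}} \def\Y{{\mathbf{Y}}}
\def\Z{{\mathbf{Z}}} \def\bv{{\mathbf{v}}} \def\w{{\mathbf{w}}} \def\z{{\mathbf{z}}}
\def\bPi{{\mathbf{\Pi}}} \def\bTh{{\mathbf{\Theta}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\ints}{\mathbb{Z}}
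\newcommand{\mF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\lc}{\mathsf{copy}}
\newcommand{\lm}{\mathsf{mult}}
\newcommand{\ld}{\mathsf{diff}}

\title{An Optimistic Oja Algorithm with Optimal Variation-Dependent Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber proved that on $T$ bounded symmetric $n\times n$ matrices, Oja's algorithm has regret $O(\sqrt{T\log n})$ against a common eigenvector. We give a variant of the algorithm that needs no common eigenvector and has expected regret $O(\sqrt{V\log n}+\log n)$ on every oblivious sequence, given a bound $V$ on $\sum_t\Vert\A_t-\A_{t-1}\Vert_2^2$. The horizon does not appear in this bound. The method uses one matrix-vector product per round and stores a constant number of vectors. For this feedback its regret is minimax optimal for all $V$, $n$ and $T$. It also extends to $k$-dimensional subspaces. In contrast, Oja's algorithm with any constant step-size, deterministic or random, has regret $\Omega(\sqrt T)$ on a commuting sequence that changes only once.
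\end{abstract}

\section{Introduction}
The power method approximates the top eigenvector of a symmetric matrix while storing one vector and multiplying it by the matrix once per iteration. Online principal component analysis \cite{WK,GHM} raises the question of how much of this economy survives when the matrix changes over time. On each round $t\in[T]$ a learner plays a unit vector $\z_t\in\reals^n$ and gains $\z_t^\top\A_t\z_t$. Its regret is $\lambda_1(\sum_t\A_t)-\sum_t\z_t^\top\A_t\z_t$. Throughout, the matrices $\A_t$ are real and symmetric, satisfy $\Vert\A_t\Vert_2\le1$, and are \textit{oblivious}, that is, fixed before the learner draws its randomness. After playing, the learner sees only the product of $\A_t$ with one real vector of its choice.

Oja's algorithm \cite{Oja} starts from a random unit vector $\w_1$, plays $\z_t=\w_t/\Vert\w_t\Vert_2$, and sets $\w_{t+1}=(\I+\mu\A_t)\w_t$. By relating it to the multiplicative weights method (MW), Garber \cite[Theorem 3]{Garber} showed that if $\mu\le1/2$ and $\bv$ is a unit eigenvector of every $\A_t$, then
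\begin{align}\label{eq:garber}
\sum_{t=1}^T\left(\bv^\top\A_t\bv-\z_t^\top\A_t\z_t\right)\le\frac{3\mu}{2}\sum_{t=1}^T\Vert\A_t\Vert_2^2+\frac{1}{2\mu}\ln\frac{1}{(\bv^\top\z_1)^2}.
\end{align}
Zheng \cite{Zheng} proved that without the assumption on $\bv$, every deterministic constant step-size can suffer linear regret. Buzaglo, Garber, Hazan and Shamir \cite{BGHS} removed the assumption by drawing the step-size at random. Their expected regret, $O(\sqrt{T\log n\log T})$, is the best published guarantee we know of in linear memory.

For prediction with expert advice, $\sqrt T$ is the right rate only when the losses keep changing. Optimistic versions of MW pay for the differences between consecutive losses, and not for the losses themselves \cite{Chiang,RS}. The same holds for matrices \cite{RS,SL}, but those methods observe all of $\A_t$, store an $n\times n$ matrix, and exponentiate it.

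In this paper we obtain such a guarantee with the resources of Oja's algorithm. For every oblivious sequence, and every $\mu$ below a universal constant, our method satisfies
\begin{align}\label{eq:intro}
\E[\regret]\le C\left(\mu\sum_{t=2}^T\Vert\A_t-\A_{t-1}\Vert_2^2+\frac{\ln(en)}{\mu}\right),
\end{align}
where $C$ is universal (Theorem \ref{thm:main}, which also covers $k$ principal components). The sum in \eqref{eq:intro} is at most four times the sum of squared norms in \eqref{eq:garber}, and it can be smaller by a factor of order $T$. We show that the tuned bound is optimal (Theorem \ref{thm:minimax}). We also exhibit a sequence on which it is $O(1)$, while the algorithms of \cite{Garber,BGHS} have regret $\Omega(\sqrt T)$ however they are tuned (Theorem \ref{thm:oja}).

The main obstacle is that the factor $1+\mu x$ matches $e^{\mu x}$ only to first order, and the mismatch accumulates even while the matrix stays still. We use a quasi-periodic sequence of complex step-sizes, for which the product of Oja's factors stays within a bounded factor of the exponential forever. Changes in the matrix then cause errors that are linear in $\A_t-\A_{t-1}$, and we cancel these in expectation using an auxiliary vector. The rest of the analysis bounds a potential from above and from below, as in \cite{Garber}, after averaging over the step-size, as in \cite{BGHS}.

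\subsection{Notation}
Vectors and matrices are written in boldface, $\ii$ is the imaginary unit, and $\X^*$ is the conjugate transpose of $\X$. The letter $C$ stands for universal constants, which may differ between occurrences.

We fix $k\in[n]$ and treat the rank-$k$ problem. The learner plays $\Z_t\in\reals^{n\times k}$ with orthonormal columns, then observes $k$ real matrix-vector products with $\A_t$, and
\[
\regret=\sum_{l=1}^k\lambda_l\Big(\sum_{t=1}^T\A_t\Big)-\sum_{t=1}^T\trace(\Z_t^\top\A_t\Z_t).
\]
The spectral and Frobenius norms are $\Vert\cdot\Vert_2$ and $\Vert\cdot\Vert_F$. For a matrix $\bE$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ we put $\Vert\bE\Vert=(\sum_{l\le k}\sigma_l^2)^{1/2}$ and $\Vert\bE\Vert_*=\sum_{l\le k}\sigma_l$. Both norms equal the spectral norm when $k=1$. We use the following standard facts \cite{Bhatia}. Multiplication by $\X$ on either side increases these norms by a factor of at most $\Vert\X\Vert_2$. Also, for any orthogonal projector $\bPi$ of rank $k$,
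\[
\Vert\bE\bE'\Vert_*\le\Vert\bE\Vert\Vert\bE'\Vert,\qquad\Vert\bE\bPi\Vert_F\le\Vert\bE\Vert,\qquad|\trace(\bE\bPi)|\le\Vert\bE\Vert_*.
\]
The \textit{variation} of the sequence is $V=\sum_{t=2}^T\Vert\A_t-\A_{t-1}\Vert^2$.

For $\W\in\cplx^{n\times k}$ we let $\bPi(\W)$ be the orthogonal projector onto its range, and we define the potential $\Phi(\W)=\frac12\ln\det(\W^*\W)$. By the Cauchy--Binet formula, $\Phi(\W)$ is the logarithm of the Euclidean norm of the vector of $k\times k$ minors. Hence $x\mapsto\Phi(\W(x))$ is subharmonic whenever $\W(x)$ is a polynomial in $x\in\cplx$.

\section{Regret Bound in Terms of the Variation}

\subsection{Step-sizes that reproduce the exponential}
We start with two scalar lemmas. Let $\vartheta:\reals\to\reals$ be the inverse of $u\mapsto u+\frac12\sin u$, and let $\gamma(\theta)=4e^{\ii\vartheta(\theta)}$. The function $\gamma$ is smooth and $2\pi$-periodic. For all $j\in\ints$ define $\gamma_j=\gamma(2\pi\sqrt2\,j)$ and $\ell_j(x)=1+\gamma_jx$. Define analytic functions $r_j$ on $|x|<1/4$ by
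\begin{align}\label{eq:r}
r_0=1,\qquad r_j(x)\ell_j(x)=e^xr_{j-1}(x)\quad(j\in\ints).
\end{align}
Thus $r_j(x)=e^{jx}/(\ell_1(x)\cdots\ell_j(x))$ for $j\ge1$.

\begin{lemma}\label{lem:r}
For all $j\in\ints$ and $|x|\le1/8$, we have $|r_j(x)|\le C$ and $|1/r_j(x)|\le C$.
\end{lemma}
\begin{proof}
For $m\ge1$, the mean of $\gamma^m$ over a period is $\frac{4^m}{2\pi}\int_0^{2\pi}e^{\ii mu}(1+\frac12\cos u)\,du$. This equals $1$ for $m=1$ and $0$ for $m\ge2$. Expanding the logarithm, we see that $h(\theta)=x-\ln(1+\gamma(\theta)x)$ has mean zero. Its third derivative is bounded uniformly over $|x|\le1/8$, so its Fourier coefficients satisfy $|\hat h_m|\le C|m|^{-3}$.

For integers $m\ne0$ and $p$ we have $|2m^2-p^2|\ge1$, so $m\sqrt2$ is at distance at least $1/(4|m|)$ from $\ints$. Therefore any sum of $e^{2\pi\ii\sqrt2ml}$ over consecutive integers $l$ has modulus at most $2|m|$. It follows that any such sum of $h(2\pi\sqrt2\,l)$ has modulus at most $C\sum_{m\ne0}m^{-2}$. By \eqref{eq:r}, either $r_j$ or $1/r_j$ is the exponential of such a sum.
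\end{proof}

The effect of a change in the matrix at time $\tau$ will be described by
\[
q_\tau(x,y)=\frac{r_{\tau-1}(y)-r_{\tau-1}(x)}{(x-y)\,r_{\tau-1}(x)}.
\]
This function is analytic. By Lemma \ref{lem:r} and Cauchy's estimate for $r'_{\tau-1}$, it is bounded by $C$ on $|x|,|y|\le1/10$. For integers $a,b\ge0$, let $c_{\tau,a,b}$ be the coefficient of $x^ay^b$ in
\[
q_\tau(x,y)\prod_{l=\tau}^{\tau+a-1}\ell_l(x)\prod_{l=\tau-b}^{\tau-1}\ell_l(y),
\]
and put
\[
\phi_{\tau,a}(x)=\frac{x^a}{\prod_{l=\tau}^{\tau+a}\ell_l(x)},\qquad\psi_{\tau,b}(y)=\frac{y^b}{\prod_{l=\tau-1-b}^{\tau-1}\ell_l(y)}.
\]

\begin{lemma}\label{lem:c}
We have $|c_{\tau,a,b}|\le C\cdot14^{a+b}$, and for $|x|,|y|\le1/30$,
\[
q_\tau(x,y)=\sum_{a,b\ge0}c_{\tau,a,b}\,\phi_{\tau,a}(x)\psi_{\tau,b}(y).
\]
\end{lemma}
\begin{proof}
The bound is Cauchy's estimate on $|x|=|y|=1/10$, where $|\ell_l|\le1.4$. The Taylor series of $\phi_{\tau,a}$ and $\psi_{\tau,b}$ begin with $x^a$ and $y^b$, so $q_\tau$ has a unique formal expansion in their products.

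The coefficient of $x^a$ in $\phi_{\tau,a'}(x)\prod_{l=\tau}^{\tau+a-1}\ell_l(x)$ is $1$ if $a'=a$, and $0$ if $a'>a$. It is also $0$ if $a'<a$, because the product is then a polynomial of degree $a-1$. The same holds for $\psi$, so the coefficients of the formal expansion are the numbers $c_{\tau,a,b}$. On the stated domain $|\phi_{\tau,a}\psi_{\tau,b}|\le4\cdot26^{-a-b}$. Hence the series converges uniformly, and its sum has the same Taylor coefficients as $q_\tau$.
\end{proof}

\subsection{The algorithm}
Set $\A_t=\mathbf0$ for $t\notin[T]$. \textit{Stage} $j$ consists of the rounds $4j-3,\dots,4j$, and $\B_j$ is the average of its four matrices. Let $\delta_j$ be the maximum of $\Vert\A_t-\A_{t'}\Vert$ over rounds $t,t'$ in the union of stages $j-1$ and $j$. Then $\Vert\B_j-\B_{j-1}\Vert\le\delta_j$, and the Cauchy--Schwarz inequality gives $\sum_j\delta_j^2\le14(V+2k)$. The algorithm works with complex matrices, so we first explain how it queries and plays real ones.

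\paragraph{Queries.} In each stage we estimate the products of $\B_j$ with two complex $n\times k$ matrices. A fair coin assigns the first two rounds to one of them and the last two rounds to the other. Suppose $\X$ is assigned the rounds $t,t+1$. We factor $\X=\Q\bR$, where $\Q\in\cplx^{n\times k}$ has orthonormal columns, and draw a phase $\omega$ uniformly from the unit circle. We query $\re(\omega\Q)$ and $\im(\omega\Q)$, and form
\begin{align}\label{eq:query}
&\bar\omega\big(\A_t\re(\omega\Q)+\ii\A_{t+1}\im(\omega\Q)\big)\bR\nonumber\\
&\qquad=\Big(\frac{\A_t+\A_{t+1}}2+\bar\omega^2\,\frac{\A_t-\A_{t+1}}2\,\overline{\Q}\Q^*\Big)\X.
\end{align}
We call the summand containing $\bar\omega^2$ the \textit{phase term}. We denote the matrix multiplying $\X$ by $\B_j'$ for one product and by $\B_j''$ for the other. These two matrices are never formed.

\paragraph{Plays.} If $\bPi$ is a complex orthogonal projector of rank $k$, then $\re\bPi=(\bPi+\overline\bPi)/2$ is real and symmetric, with rank at most $2k$. Its eigenvalues lie in $[0,1]$ and sum to $k$. Lay them end to end on $[0,k)$, draw $\xi$ uniformly from $[0,1)$, and let $\Z$ consist of the $k$ eigenvectors whose intervals meet $\xi+\ints$. Then $\E\trace(\Z^\top\A\Z)=\trace(\A\bPi)$ for every real symmetric $\A$. We call $\Z$ a \textit{rounding} of $\bPi$.

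\medskip
The method is Algorithm \ref{alg}. The universal constant $\kappa$ is fixed in the proof of Lemma \ref{lem:upper}. A \textit{label} is an independent uniform draw from $\{\lc,\lm,\ld\}$, and exponents on labels denote repetition. In a stage labelled $\lc$, the product $\B_j''\Y_{j-1}$ is computed and discarded.

\begin{algorithm}[H]
\caption{Optimistic Oja}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} step-size $\mu>0$
\STATE \textbf{Init:} $\zeta\gets\mu e^{\ii\theta}$, where $\theta\in(-\frac\pi2,\frac\pi2)$ has density $\frac2\pi\cos^2\theta$
\STATE $\W_{-1}=\W_0\gets$ uniformly random matrix in $\cplx^{n\times k}$ with orthonormal columns
\STATE for $j=-1,0$: draw a label; $\Y_j\gets\W_0$ if it is $\lc$, and $\Y_j\gets\mathbf0$ otherwise
\FOR{stage $j=1,2,\dots$}
\STATE $\bPi_j\gets\bPi(\W_{j-2}+\kappa\mu\B'_{j-1}\W_{j-2})$, where $\B_0'=\mathbf0$
\STATE play a rounding of $\bPi_j$ on each round of the stage
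\STATE draw the label of stage $j$
\STATE \textbf{if} it is $\lm$: $\Y_j\gets\zeta\B_j''\Y_{j-1}$
\STATE \textbf{if} it is $\ld$: $\Y_j\gets\zeta\B_j''\Y_{j-2}-\Y_{j-1}$
\STATE $\W_j\gets\W_{j-1}+\gamma_j\zeta\B_j'\W_{j-1}$
\IF{the labels so far end with $\lc,\lm^{b+1},\ld,\lm^a$ for some $a,b\ge0$}
\STATE $\W_j\gets\W_j+3^{a+b+3}c_{j-a,a,b}\Y_j$
\ENDIF
\STATE \textbf{if} the label is $\lc$: $\Y_j\gets\W_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
The algorithm makes $k$ real matrix-vector products per round and stores $O(1)$ matrices of size $n\times k$. We assume exact arithmetic, including for the evaluation of $\gamma$. The numbers $c_{\tau,a,b}$ do not depend on the data, and they involve the Taylor coefficients of $r_{\tau-1}$ only up to order $a+b+1$. With probability at least $1-1/T$, every run of labels $\lm$ is shorter than $\lceil2\log_3(T+2)\rceil$. So it suffices to maintain $O(\log T)$ Taylor coefficients through \eqref{eq:r}, and to stop updating if a longer run occurs. Stopping adds at most $2k$ to the expected regret. This implementation stores $O(nk+\log T)$ numbers and uses $O(nk^2+\mathrm{polylog}\,T)$ further operations per round.
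\end{remark}

\subsection{Tracking a product of exponentials}
From now on $\mu\le\mu_0$, where $\mu_0\le1/30$ is a universal constant small enough for the finitely many conditions of the form $C\mu_0\le1$ used below. Until the end of Lemma \ref{lem:upper} we fix any $\zeta\in\cplx$ with $\epsilon:=|\zeta|\le\mu$, and any $\W_0$ of rank $k$.

We let the recursion continue forever on the zero matrices. We put $\W_j=\W_0$ and $\B'_j=\B''_j=\mathbf0$ for $j\le0$, and we draw labels for all $j\in\ints$. Let $\mF_j$ be generated by the labels, coins and phases of the stages up to $j$, and write $\E_j=\E[\,\cdot\mid\mF_j]$. By \eqref{eq:query}, the matrix $\B_j'$ is $\mF_j$-measurable, and
\begin{align}\label{eq:oracle}
\Vert\B'_j\Vert_2\le2,\quad\Vert\B_j'-\B_j\Vert\le\min\{\delta_j,\delta_{j+1}\},\quad\E[\B_j'\mid\mF_{j-1},\text{all labels}]=\B_j.
\end{align}
The same holds for $\B_j''$. Lemmas \ref{lem:track} and \ref{lem:upper} use nothing else about these matrices. In particular, they remain true if the phase terms are deleted.

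Define the local variation $d_j=\sum_l2^{-|l-j|}\delta_l$. It satisfies
\begin{align}\label{eq:d}
\delta_l\le d_l\le2^{|l-j|}d_j,\qquad\Vert\B_l-\B_j\Vert\le2^{|l-j|}d_j,
\end{align}
and Young's convolution inequality gives
\begin{align}\label{eq:S}
S:=\sum_{j\in\ints}d_j^2\le9\sum_j\delta_j^2\le126(V+2k).
\end{align}
When discussing stage $j$, we call a matrix $\bE$ \textit{small} if $\Vert\bE\Vert\le C\epsilon d_j$ and $\Vert\bE\Vert_2\le C\epsilon$. We write $\bE\approx\bE'$ if $\Vert\bE-\bE'\Vert_*\le C\epsilon^2d_j^2$. These bounds are required to hold almost surely. A product of two small matrices and a bounded number of factors of bounded spectral norm is $\approx\mathbf0$. By \eqref{eq:d}, a matrix that is small at stage $j-1$ is small at stage $j$.

If $f$ is analytic and bounded by $C$ on $|x|\le1/8$, then its $m$th Taylor coefficient has modulus at most $C8^m$. Since $\Vert\B_j^m-\B_{j-1}^m\Vert\le m\delta_j$, the matrix $f(\zeta\B_j)-f(\zeta\B_{j-1})$ is then small. By Lemma \ref{lem:r}, this applies to every $r_l$ and $1/r_l$.

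The next lemma is the core of the analysis. It says that after a change of variables close to the identity, each stage multiplies the iterate by $e^{\zeta\B_j}$, up to an error whose conditional mean is quadratic in the local variation.

\begin{lemma}\label{lem:track}
There are $\mF_j$-measurable matrices $\M_j,\G_j,\N_j$, for $j\in\ints$, such that
\[
\W_j=\M_j\W_{j-1},\qquad\G_j\M_j=e^{\zeta\B_j}(\I+\N_j)\G_{j-1},\qquad\E_{j-1}\N_j\approx\mathbf0,
\]
and such that $\M_j-\ell_j(\zeta\B_j)$, $\G_j-r_j(\zeta\B_j)$ and $\N_j$ are small.
\end{lemma}
\begin{proof}
We sum over triples $u=(\tau,a,b)$ with $\tau\in\ints$ and $a,b\ge0$, and we write $s=\tau-2-b$. Let $\chi_u=3^{a+b+3}$ if the labels of the stages $s,\dots,\tau+a$ are $\lc,\lm^{b+1},\ld,\lm^a$, and let $\chi_u=0$ otherwise. Then $\E\chi_u=1$. Put $\D_\tau=\B''_\tau-\B''_{\tau-1}$, so that $\Vert\D_\tau\Vert\le3\delta_\tau$ and $\Vert\D_\tau\Vert_2\le4$. At stage $j$ we abbreviate $\bL=\ell_j(\zeta\B_j)$.

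\medskip\noindent\textit{Step 1: the update matrix.} Define recursively $\M_j=\I+\gamma_j\zeta\B_j'+\J_j$, where $\J_j=\mathbf0$ for $j\le0$ and
\begin{align}\label{eq:J}
\J_j=\sum_{u:\,\tau+a=j}\chi_uc_u\zeta^{a+b+1}(\B''_j\cdots\B''_{\tau+1})\D_\tau(\B''_{\tau-2}\cdots\B''_{s+1})(\M_{j-1}\cdots\M_{s+1})^{-1}.
\end{align}
The first two products have $a$ and $b$ factors, and at most one summand is nonzero. Summands with $s\le-2$ vanish, so \eqref{eq:J} also holds for $j\le0$, and labels before stage $-1$ play no role. Unrolling the recursion for $\Y$ from $\Y_s=\W_s$ shows that $\W_j=\M_j\W_{j-1}$.

The inverses exist by induction. If $\Vert\M_l-\I\Vert_2\le1/2$ for $l<j$, then by Lemma \ref{lem:c} the summand $u$ has spectral norm at most $C\epsilon(C\epsilon)^{a+b}$, and its norm $\Vert\cdot\Vert$ is at most $C\epsilon(C\epsilon)^{a+b}\delta_\tau$. Since $\delta_\tau\le2^ad_j$, the matrix $\J_j$ is small. Hence so is
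\begin{align}\label{eq:M}
\M_j-\bL=\gamma_j\zeta(\B_j'-\B_j)+\J_j,
\end{align}
and $\Vert\M_j-\I\Vert_2\le C\epsilon\le1/2$.

\medskip\noindent\textit{Step 2: freezing the matrix.} Define deterministic matrices by $\bP_{\tau-1,\tau}=\I$ and $\bP_{j,\tau}=\ell_j(\zeta\B_\tau)\bP_{j-1,\tau}$ for all $j\in\ints$. They satisfy $\Vert\bP_{j,\tau}^{\pm1}\Vert_2\le2^{|j-\tau|+1}$. Let
\begin{align*}
\K_u&=\chi_uc_u\zeta\,\phi_{\tau,a}(\zeta\B_\tau)\,\D_\tau\,\psi_{\tau,b}(\zeta\B_\tau),\\
\widehat\K_u&=c_u\zeta\,\phi_{\tau,a}(\zeta\B_\tau)\,(\B_\tau-\B_{\tau-1})\,\psi_{\tau,b}(\zeta\B_\tau).
\end{align*}
Both obey the two bounds stated for the summand $u$ in Step 1.

In the summand $u$ of \eqref{eq:J}, keep $\D_\tau$ and replace, one at a time, each other factor $\B_l''$ by $\B_\tau$, and each $\M_l$ by $\ell_l(\zeta\B_\tau)$. By \eqref{eq:oracle}, \eqref{eq:d} and Step 1, a factor of the first kind changes by at most $C4^{a+b}d_j$ in the norm $\Vert\cdot\Vert$. A factor of the second kind, and its inverse, change by at most $C4^{a+b}\epsilon d_j$. Each error term contains both $\D_\tau$ and one such difference, and factors of the first kind exist only when $a+b\ge1$. So the total error in $\Vert\cdot\Vert_*$ is at most $C^{a+b+1}\epsilon^{\max\{a+b+1,2\}}d_j^2$, which is $O(\epsilon^2d_j^2)$ uniformly in $a,b$. By the definitions of $\phi$ and $\psi$, the outcome is
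\begin{align}\label{eq:frozen}
\J_j\approx\sum_{u:\,\tau+a=j}\bP_{j,\tau}\K_u\bP_{j-1,\tau}^{-1}.
\end{align}

\medskip\noindent\textit{Step 3: corrections in progress.} Put
\[
\bTh_{j,u}=\E_j\K_u-\mathbf1_{\{j\ge\tau+a\}}\K_u-\mathbf1_{\{j<\tau\}}\widehat\K_u,\qquad\bH_j=\sum_u\bP_{j,\tau}\bTh_{j,u}\bP_{j,\tau}^{-1}.
\]
The matrix $\K_u$ is $\mF_{\tau+a}$-measurable. Hence $\bTh_{j,u}$ is $\mF_j$-measurable and vanishes for $j\ge\tau+a$. For $j<s$ we have $\E_j\K_u=\widehat\K_u$. To see this, first condition also on all labels and apply \eqref{eq:oracle}, and then use that $\chi_u$ is independent of $\mF_j$. Thus $\bTh_{j,u}=\mathbf0$ unless $s\le j<\tau+a$.

For given $j,a,b$, this leaves $a+b+2$ values of $\tau$, each with $|j-\tau|\le a+b+2$. Every factor $C^{|j-\tau|}$ is therefore absorbed by the factor $(C\epsilon)^{a+b}$ in the bounds on $\K_u$ and $\widehat\K_u$. So the series converges uniformly and $\bH_j$ is small. Moreover, $\Vert\bL-\ell_j(\zeta\B_\tau)\Vert\le4\epsilon2^{|j-\tau|}d_j$, and the same summation gives
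\[
\bH_j\bL\approx\sum_u\bP_{j,\tau}\bTh_{j,u}\bP_{j-1,\tau}^{-1},\qquad\bL\bH_{j-1}\approx\sum_u\bP_{j,\tau}\bTh_{j-1,u}\bP_{j-1,\tau}^{-1}.
\]
By definition,
\[
\bTh_{j,u}-\bTh_{j-1,u}+\mathbf1_{\{j=\tau+a\}}\K_u=(\E_j\K_u-\E_{j-1}\K_u)+\mathbf1_{\{j=\tau\}}\widehat\K_u.
\]
Combine these relations with \eqref{eq:frozen}, and note that $\bP_{j,j}=\bL$ and $\bP_{j-1,j}=\I$. With $\widehat\K=\sum_{a,b}\widehat\K_{(j,a,b)}$, we get
\[
\E_{j-1}\left[\J_j+\bH_j\bL-\bL\bH_{j-1}\right]\approx\bL\widehat\K.
\]
Dropping products of small matrices gives $(\I+\bH_j)\M_j(\I+\bH_{j-1})^{-1}\approx\M_j+\bH_j\bL-\bL\bH_{j-1}$. Hence, by \eqref{eq:M} and \eqref{eq:oracle},
\begin{align}\label{eq:mean}
\E_{j-1}\left[(\I+\bH_j)\M_j(\I+\bH_{j-1})^{-1}\right]\approx\bL(\I+\widehat\K).
\end{align}

\medskip\noindent\textit{Step 4: the mean correction.} Write $r_{j-1}(x)=\sum_m\alpha_mx^m$. Then
\[
r_{j-1}(x)q_j(x,y)=-\sum_{m\ge1}\alpha_m\sum_{p=0}^{m-1}x^py^{m-1-p}.
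\]
Applying Lemma \ref{lem:c} entrywise in an eigenbasis of $\B_j$ yields
\[
r_{j-1}(\zeta\B_j)\widehat\K=-\sum_{m\ge1}\alpha_m\zeta^m\sum_{p=0}^{m-1}\B_j^p(\B_j-\B_{j-1})\B_j^{m-1-p}.
\]
Replacing the last factor by $\B_{j-1}^{m-1-p}$ costs at most $\sum_{m\ge2}C(8\epsilon)^mm^2\delta_j^2\le C\epsilon^2d_j^2$ in $\Vert\cdot\Vert_*$. The inner sum then telescopes to $\B_j^m-\B_{j-1}^m$. Therefore
\begin{align}\label{eq:cancel}
r_{j-1}(\zeta\B_j)(\I+\widehat\K)\approx r_{j-1}(\zeta\B_{j-1}).
\end{align}

Finally, set $\G_j=r_j(\zeta\B_j)(\I+\bH_j)$ and $\N_j=e^{-\zeta\B_j}\G_j\M_j\G_{j-1}^{-1}-\I$. By \eqref{eq:r}, we have $r_j(\zeta\B_j)\bL=e^{\zeta\B_j}r_{j-1}(\zeta\B_j)$. The matrices $\G_j$, $\M_j$ and $\G_{j-1}^{-1}$ differ by small matrices from $r_j(\zeta\B_j)$, $\bL$ and $r_{j-1}(\zeta\B_j)^{-1}$, so $\N_j$ is small. By \eqref{eq:mean} and \eqref{eq:cancel},
\[
\I+\E_{j-1}\N_j\approx r_{j-1}(\zeta\B_j)(\I+\widehat\K)\,r_{j-1}(\zeta\B_{j-1})^{-1}\approx\I.\qedhere
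\]
\end{proof}

By \eqref{eq:J}, $\M_j=\I$ for $j\ge\lceil T/4\rceil+2$. We denote the final value of the iterate by $\W_\infty$.

\subsection{An upper bound on the potential}
We next bound $\Phi(\W_\infty)$ in terms of the learner's gain. This requires a perturbation estimate for Rayleigh quotients.

\begin{lemma}\label{lem:pert}
Let $\B$ be Hermitian with $\Vert\B\Vert_2\le1$, let $\Vert\bE\Vert_2\le1/2$, and let $\W$ have rank $k$. Put $\bPi=\bPi(\W)$, $\bPi'=\bPi((\I+\bE)\W)$, $\rho=\Vert(\I-\bPi)\B\bPi\Vert_F$ and $\beta=\Vert(\I-\bPi)\bE\bPi\Vert_F$. Then
\[
\left|\trace(\B\bPi')-\trace(\B\bPi)-2\re\trace\big(\bPi\B(\I-\bPi)\bE\bPi\big)\right|\le C\left(\Vert\bE\Vert_2\,\rho\beta+\beta^2\right).
\]
\end{lemma}
\begin{proof}
Use blocks with respect to the range of $\bPi$ and its orthogonal complement. The range of $\bPi'$ is the graph of $\X=\bE_{21}(\I+\bE_{11})^{-1}$. Here $\Vert\X\Vert_2\le1$, $\Vert\X\Vert_F\le2\beta$ and $\Vert\X-\bE_{21}\Vert_F\le2\Vert\bE\Vert_2\beta$. We have
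\[
\trace(\B\bPi')=\trace\left[(\I+\X^*\X)^{-1}(\B_{11}+\B_{12}\X+\X^*\B_{21}+\X^*\B_{22}\X)\right].
\]
Removing the inverse and the term $\X^*\B_{22}\X$ changes the trace by at most $C\Vert\X\Vert_F^2$. Replacing $\X$ by $\bE_{21}$ in what remains changes it by at most $4\Vert\bE\Vert_2\rho\beta$.
\end{proof}

\begin{lemma}\label{lem:upper}
There are universal constants $\kappa$ and $C_0$ such that, if $\re\zeta\ge0$,
\[
\E\Phi(\W_\infty)-\Phi(\W_0)\le(\re\zeta)\Big(\sum_{j\ge1}\E\trace(\B_j\bPi_j)+C_0\mu S\Big)+C_0|\zeta|^2S.
\]
\end{lemma}
\begin{proof}
For $\sigma\in[0,1]$ let $\X_j(\sigma)=e^{\sigma\zeta\B_j}(\I+\N_j)\G_{j-1}\W_{j-1}$, so that $\X_j(1)=\G_j\W_j$. The inequality $\ln\det\X\le\trace(\X-\I)$ for positive definite $\X$ gives
\[
\Phi(\X_j(0))-\Phi(\G_{j-1}\W_{j-1})\le\re\trace(\N_j\widetilde\bPi)+\tfrac12\Vert\N_j\widetilde\bPi\Vert_F^2,
\]
where $\widetilde\bPi=\bPi(\G_{j-1}\W_{j-1})$ is $\mF_{j-1}$-measurable. By Lemma \ref{lem:track}, the right side has expectation at most $C\epsilon^2d_j^2$. Also $\frac{d}{d\sigma}\Phi(\X_j(\sigma))=(\re\zeta)\trace(\B_j\bPi(\X_j(\sigma)))$. Sum over $j\in\ints$. Since $\G_j\to\I$ uniformly as $|j|\to\infty$, and $\B_j=\mathbf0$ for $j\le0$, we obtain
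\begin{align}\label{eq:growth}
\E\Phi(\W_\infty)-\Phi(\W_0)\le(\re\zeta)\sum_{j\ge1}\E\int_0^1\trace\big(\B_j\bPi(\X_j(\sigma))\big)\,d\sigma+C\epsilon^2S.
\end{align}

It remains to compare the integrand with $\trace(\B_j\bPi_j)$. We apply Lemma \ref{lem:pert} twice, both times with $\B=\B_j$ and $\W=\W_{j-2}$.

First, $\X_j(\sigma)=(\I+\bE)\W_{j-2}$ for $\I+\bE=e^{\sigma\zeta\B}(\I+\N_j)\G_{j-1}\M_{j-1}$. This matrix differs by a small matrix from $f(\zeta\B)$, where $f(x)=e^{\sigma x}r_{j-1}(x)\ell_{j-1}(x)$. The function $f$ satisfies $f(0)=1$ and is bounded by $C$ on $|x|\le1/8$. Induction on $m$ gives $\Vert(\I-\bPi)\B^m\bPi\Vert_F\le m\rho$. Expanding $f$ in its Taylor series, we find $\Vert\bE\Vert_2\le C\mu$ and $\beta\le C\mu(\rho+d_j)$. Hence
\begin{align}\label{eq:ideal}
\trace\big(\B\bPi(\X_j(\sigma))\big)\le\trace(\B\bPi)+\kappa\mu(\rho^2+d_j^2)
\end{align}
for a universal constant $\kappa$. We use this $\kappa$ in Algorithm \ref{alg}. The choice is not circular, because the iterates $\W_j$ do not depend on it.

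Second, $\bPi_j$ corresponds to $\bE=\eta\B'_{j-1}$ with $\eta=\kappa\mu$. Since $\Vert\B'_{j-1}-\B\Vert\le2d_j$, we get, for $\mu_0$ small enough,
\begin{align*}
\trace(\B\bPi_j)&\ge\trace(\B\bPi)+2\eta\rho^2-4\eta\rho d_j-C\eta^2(\rho^2+d_j^2)\\
&\ge\trace(\B\bPi)+\eta\rho^2-9\eta d_j^2.
\end{align*}
Together with \eqref{eq:ideal}, this bounds the integrand in \eqref{eq:growth} by $\trace(\B_j\bPi_j)+10\kappa\mu d_j^2$.
\end{proof}

\subsection{A lower bound on the potential}
In \cite{Garber} the lower bound on the potential comes from the common eigenvector. Here it comes from the following form of Carleman's classical half-disk formula, which also explains the law of $\zeta$.

\begin{lemma}\label{lem:disk}
Let $g$ be smooth and subharmonic near the disk $|x|\le\mu$. Suppose that $g\le0$ on the imaginary diameter and that $g(x)=\lambda\re x+O(|x|^2)$ near $0$. Then $\lambda\le\E[g(\zeta)/\re\zeta]$, where $\zeta$ is drawn as in Algorithm \ref{alg}.
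\end{lemma}
\begin{proof}
Extend the values of $g$ on the right semicircle to the whole circle, oddly under reflection in the imaginary axis. Let $h$ be the Poisson integral of this extension. It is bounded and vanishes on the imaginary diameter. On the right half-disk, $g-h$ is bounded and subharmonic, with nonpositive boundary values except possibly at $\pm\ii\mu$. The extended maximum principle \cite{Ransford} gives $g\le h$ there. Since $g(0)=h(0)=0$, the number $\lambda$ is at most the derivative of $h$ at $0$ along the real axis. This derivative equals
\[
\frac{2}{\pi\mu}\int_{-\pi/2}^{\pi/2}g(\mu e^{\ii\theta})\cos\theta\,d\theta=\E\frac{g(\zeta)}{\re\zeta}.\qedhere
\]
\end{proof}

If all phase terms are deleted, the recursion becomes complex-linear and ends at $\F(\zeta)\W_0$. Here $\F$ is an $n\times n$ matrix polynomial determined by finitely many labels and coins. By Lemma \ref{lem:track}, $\F(x)$ is invertible for $|x|\le\mu$. We now show that the phase terms can only increase the expected potential, and that the random initialization loses little.

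\begin{lemma}\label{lem:init}
Fix $\zeta$, the labels and the coins, and let $\U\in\reals^{n\times k}$ have orthonormal columns. In expectation over $\W_0$ and the phases, Algorithm \ref{alg} satisfies
\[
\E\Phi(\W_\infty)\ge\E\Phi(\F(\zeta)\W_0)\ge\Phi(\F(\zeta)\U)-k\ln(en/k).
\]
\end{lemma}
\begin{proof}
List the phases $\omega_1,\omega_2,\dots$ in the order of their use. Let $\W^{(l)}$ be the final iterate when only the first $l$ phase terms are kept. All later operations are then complex-linear. So $\W^{(l)}=\W^{(l-1)}+\bar\omega_l^2\X$, where neither $\W^{(l-1)}$ nor $\X$ depends on $\omega_l$. Subharmonicity gives $\E\Phi(\W^{(l)})\ge\E\Phi(\W^{(l-1)})$, and the first inequality follows.

The second is a standard computation (see \cite{BGHS} for the real case). Generate $\W_0$ by orthonormalizing a standard complex Gaussian matrix $\X\in\cplx^{n\times k}$. Let $\sigma_1,\dots,\sigma_k$ be the top singular values of $\F(\zeta)$, and let $\Q$ hold the corresponding right singular vectors. Then
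\[
\Phi(\F(\zeta)\W_0)\ge\sum_{l\le k}\ln\sigma_l+\Phi(\Q^*\X)-\Phi(\X),\qquad\sum_{l\le k}\ln\sigma_l\ge\Phi(\F(\zeta)\U).
\]
The inequalities of Hadamard and Jensen give $2\E\Phi(\X)\le k\ln n$. By Gram--Schmidt, $|\det(\Q^*\X)|^2$ is a product of Gamma variables with shapes $1,\dots,k$, and the one with shape $l$ has expected logarithm at least $\ln l-1$. So $2\E\Phi(\Q^*\X)\ge\ln k!-k\ge k\ln k-2k$, which proves the claim.
\end{proof}

We can now combine the two bounds. Let $\U$ hold the top $k$ eigenvectors of $\sum_t\A_t=4\sum_j\B_j$. Put $\lambda=\sum_j\trace(\U^\top\B_j\U)$ and $f(x)=\E\Phi(\F(x)\U)$, where the expectation is over the labels and coins. The function $f$ is smooth and subharmonic near $|x|\le\mu$.

We have $\F(0)=\I$, and \eqref{eq:J} shows that only triples with $a=b=0$ contribute to $\F'(0)$. Moreover $c_{j,0,0}=-r'_{j-1}(0)$, and \eqref{eq:r} gives $r_j'(0)=r'_{j-1}(0)+1-\gamma_j$. Summing by parts,
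\[
\E\F'(0)=\sum_j\gamma_j\B_j-\sum_jr'_{j-1}(0)(\B_j-\B_{j-1})=\sum_j\B_j.
\]
Hence $f(x)=\lambda\re x+O(|x|^2)$.

Apply Lemma \ref{lem:upper} to the recursion without phase terms, started at $\U$, with a purely imaginary step-size $x$. It gives $f(x)\le C_0|x|^2S$ on the imaginary diameter. Thus $g(x)=f(x)+C_0S\re(x^2)$ satisfies the assumptions of Lemma \ref{lem:disk}, and
\begin{align}\label{eq:lambda}
\lambda\le\E\frac{f(\zeta)+C_0\mu^2S}{\re\zeta}.
\end{align}
Next apply Lemmas \ref{lem:init} and \ref{lem:upper} to Algorithm \ref{alg} itself, for which $\Phi(\W_0)=0$. For each value of $\zeta$,
\[
f(\zeta)\le(\re\zeta)\Big(\sum_{j\ge1}\E[\trace(\B_j\bPi_j)\mid\zeta]+C_0\mu S\Big)+C_0\mu^2S+k\ln(en/k).
\]
Substituting this into \eqref{eq:lambda} and using $\E[1/\re\zeta]=4/(\pi\mu)$, we obtain
\[
\lambda-\sum_{j\ge1}\E\trace(\B_j\bPi_j)\le4C_0\mu S+\frac{4k\ln(en/k)}{\pi\mu}.
\]
The left side equals $\E[\regret]/4$. Using \eqref{eq:S} and $\mu k\le k/\mu$, we arrive at our main result.

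\begin{theorem}\label{thm:main}
There are universal constants $\mu_0,C>0$ with the following property. Let $1\le k\le n$, and let $\A_1,\dots,\A_T$ be any oblivious sequence of real symmetric matrices with $\Vert\A_t\Vert_2\le1$. For every $\mu\in(0,\mu_0]$, Algorithm \ref{alg} satisfies
\[
\E[\regret]\le C\left(\mu\sum_{t=2}^T\Vert\A_t-\A_{t-1}\Vert^2+\frac{k\ln(en/k)}{\mu}\right).
\]
In particular, if $V\le\bar V$ and $\mu=\min\{\mu_0,\sqrt{k\ln(en/k)/\bar V}\}$, then
\[
\E[\regret]=O\left(\sqrt{\bar Vk\ln(en/k)}+k\ln(en/k)\right).
\]
\end{theorem}

\begin{remark}
We always have $V\le4kT$ and $\regret\le2kT$, so the theorem gives $O(k\sqrt{T\ln(en/k)})$ in the worst case. For positive semidefinite gains of trace at most one, we have $V\le2T$ and $\regret\le T$, so it gives $O(\sqrt{kT\ln(en/k)})$. Each of these is smaller by a factor of $\sqrt{\log T}$ than the corresponding bound in \cite[Theorems 1, 3 and 4]{BGHS}.
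\end{remark}

\section{Applications}

\subsection{Fixed, drifting and noisy matrices}
Take $k=1$, and first let $\A_t=\A$ for all $t$. With $\mu=\mu_0$, the vector $\z$ played on a uniformly random round satisfies $\E[\lambda_1(\A)-\z^\top\A\z]\le C\ln(en)/T$. The classical $1/T$ rate of the power method thus follows from a regret bound, whereas \eqref{eq:garber} yields only $1/\sqrt T$.

The regret also stays bounded when the matrix drifts. Let $\A_t=\A(t/T)$ for a path with $\Vert\A(x)-\A(y)\Vert_2\le H\sqrt{|x-y|}$. Then $V\le H^2$, so the expected regret is $O(H\sqrt{\ln(en)}+\ln(en))$ for every $T$. No eigengap is needed.

Finally, suppose that $\A_t=\A_t^0+\bE_t$, where the sequence $\A_t^0$ has variation $V_0$. Let the noise be independent of the learner's randomness, with $\E\Vert\bE_t\Vert_2^2\le\sigma^2$ and arbitrary dependence between rounds. Then $\E V\le3V_0+6\sigma^2T$. The first bound of Theorem \ref{thm:main} is linear in $V$, so tuning $\mu$ gives expected regret $O((\sqrt{V_0}+\sigma\sqrt T)\sqrt{\ln(en)}+\ln(en))$.

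\subsection{The minimax regret under a variation budget}
To show that both terms in Theorem \ref{thm:main} are necessary, we use the following query lower bound.

\begin{lemma}[Main Theorem in \cite{SER}, with rank one and gap $1/2$, rescaled]\label{lem:ser}
There are universal constants $c>0$ and $n_0$ such that for each $n\ge n_0$ there is a random symmetric $n\times n$ matrix $\A$ with $c\le\lambda_1(\A)=\Vert\A\Vert_2\le1$ and the following property. If an algorithm makes at most $c\ln n$ adaptive matrix-vector queries and outputs a unit vector $\z$, then $\z^\top\A\z\le\frac{23}{24}\lambda_1(\A)$ with probability at least $1/2$.
\end{lemma}
The bounds on $\lambda_1(\A)$ come from the event on which the hard distribution of \cite{SER} is conditioned.

\begin{theorem}\label{thm:minimax}
Let $n\ge2k$ and $0\le\bar V\le4kT$. Let $R$ be the minimax expected regret over sequences with $V\le\bar V$, for learners with $k$ matrix-vector products per round and unlimited memory. If $\bar V\ge4k\log_2(n/k)$, then $R=\Theta(\sqrt{\bar Vk\ln(en/k)})$. If $k=1$, then for every $\bar V$ in the stated range,
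\[
R=\Theta\left(\min\left\{T,\ \sqrt{\bar V\ln n}+\ln n\right\}\right).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:main} and $\regret\le2kT$.

For $\bar V\ge4k\log_2(n/k)$ we use the usual random-sign construction for experts. Let $p=\lfloor\log_2(n/k)\rfloor\ge1$ and $m=\lfloor\bar V/(4kp)\rfloor\ge1$. Assign each sign vector in $\{\pm1\}^p$ to its own set of $k$ coordinates, and split the first $pm\le T$ rounds into $p$ groups of length $m$. On a round $t$ of group $l$, draw an independent uniform sign $\xi_t$. Let $\A_t$ be diagonal, with entry $\xi_tx_l$ on the coordinates assigned to $x$. All other entries, and all later matrices, are zero. Then $V\le4kpm\le\bar V$, and every learner has expected gain zero. By Khintchine's inequality, the best $k$ coordinates have expected gain at least $kp\sqrt{m/2}\ge\sqrt{\bar Vkp}/4$.

It remains to treat $k=1$ and $\bar V<4\log_2n$, where we must show that $R=\Omega(\min\{T,\ln n\})$. We use a constant sequence, so that every round contributes nonnegative regret. For $n\ge n_0$, take the matrix of Lemma \ref{lem:ser}. Each round $t\le1+c\ln n$ then contributes at least $c/48$ in expectation. For $n<n_0$, take $\pm\mathrm{diag}(1,-1,0,\dots,0)$ with a random sign. The first round then contributes $1$ in expectation.
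\end{proof}

\subsection{Does Oja's algorithm itself benefit from small variation?}
It does not, even for commuting positive semidefinite gains, and even with a random step-size.

\begin{theorem}\label{thm:oja}
Let $n=2$, $k=1$ and $T=3m$ with $m\ge2$. Let $\A_t=\mathrm{diag}(\frac12,0)$ for $t\le m$ and $\A_t=\mathrm{diag}(\frac12,1)$ for $t>m$, so that $V=1$. Oja's algorithm with a uniformly random initial vector, and a constant step-size $\mu\ge0$ drawn from any distribution, has expected regret at least $\lfloor\sqrt m\rfloor/12$. Algorithm \ref{alg} with $\mu=\mu_0$ has expected regret $O(1)$.
\end{theorem}
\begin{proof}
The last claim follows from Theorem \ref{thm:main}. For Oja's algorithm let $p_t=\z_t(2)^2$, so that
\[
2\,\regret=m+\sum_{t\le m}p_t-\sum_{t>m}p_t.
\]
Put $\nu=\mu/(2+\mu)$. The odds $o_t=p_t/(1-p_t)$ are multiplied by $(1-\nu)^2$ on each of the first $m$ rounds, and by $(1+\nu)^2$ on each later round. Hence $p_{m+1+l}\le p_{m+1-l}$ for $l\in[m]$. Cancelling these pairs and using $p_{m+1}\le1$, we get
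\[
2\,\regret\ge\sum_{l=1}^{m-1}(1-p_{2m+1+l})\ge0.
\]
For $1\le l\le\sqrt m$ we have
\[
o_{2m+1+l}=o_1(1-\nu^2)^{2m}(1+\nu)^{2l}\le o_1e^{2l\nu-2m\nu^2}\le o_1e^{l^2/(2m)}\le2o_1.
\]
With probability $1/2$ we have $o_1\le1$. In that event the first $\lfloor\sqrt m\rfloor$ summands are each at least $1/3$, whatever the value of $\mu$.
\end{proof}

\section{Discussion and Related Work}
The closest work to ours is \cite{BGHS}. The idea of replacing the common eigenvector of \cite{Garber} by a random step-size, analyzed by extending the potential to complex steps, appears there, as does the determinant potential for $k>1$. Averaging products of exponentials over complex multiples of the exponents is also the mechanism behind the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{SBT}, which suggested our use of a complex $\zeta$. Other fast methods for online eigenvector learning \cite{GHM,AL,CDST} work with the cumulative gain matrix and have regret bounds of order at least $\sqrt T$.

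Using the previous gradient as a prediction of the next one, as we do in $\bPi_j$, follows \cite{Chiang,RS}. It is known in numerical analysis that finitely many complex Euler steps can reach a higher order of accuracy \cite{GJM}. Lemma \ref{lem:r} handles all orders at once by a classical small-divisor argument. Estimating a series by reweighting randomly chosen terms is a standard Monte Carlo device \cite{RG}, and the matrices $\bH_j$ are in the spirit of Gordin's martingale approximation \cite{Gordin}. Our contribution is the scheme that combines these tools to give Lemma \ref{lem:track} with one product per round and a constant number of stored vectors, and the resulting optimal variation bound.

Several limitations remain. Theorem \ref{thm:main} holds in expectation, whereas \eqref{eq:garber} holds for each initialization, and \cite{BGHS} also give a high-probability bound using logarithmically many copies. The best step-size depends on an upper bound on $V$. The queried vectors differ from the played ones, and we have not tried to optimize the constants. We leave open whether the same rate is possible with high probability, without knowledge of $V$, or from the feedback $\A_t\z_t$ alone. Finally, our proof needs oblivious gains, so it does not extend the application to convex minimization in \cite{Garber}, where the gains depend on the iterates.

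\end{document}
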